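# Finite-sample tests for the relative error of a sub-model in normal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min, Holzmann and Czado (2010) judge a linear sub-model by an estimated maximal relative error at level $\alpha$, which they justify asymptotically. We ask when this level holds in finite samples. We assume normal errors, use Student quantiles, and consider a prespecified sub-model that keeps $p$ covariates and discards $q$. For a threshold $t\le 1/\sqrt2$, the test is valid at all levels $\alpha\le1/2$ if and only if $(q-1)(1-t^2)\ge(p-1)t^2$. For larger $t$ one further condition is needed. The same criterion governs a more powerful test of Fieller type, and when it fails the error probability can tend to one. Two closed-form corrections are valid for all $p$, $q$ and $t$. For fixed $t$ the second is asymptotically exact once the residual degrees of freedom and either the signal or the dimension diverge. Both come from finite-sample confidence bounds, with a one-dimensional normal quantile, for an arbitrary quadratic functional of a normal mean.

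*Key words:* Fieller's theorem, linear regression, localization, mean–median inequality, minimal cones, model validation

## 1. Introduction

A non-significant $F$-test does not show that a sub-model is adequate. Evidence of adequacy requires rejecting the hypothesis that its error exceeds a tolerance (Dette and Munk, 1998). Min et al. (2010) applied this idea to the choice of covariates and expressed the result as a relative error.

Consider the model

$$\mathbf Y=\boldsymbol\mu+\boldsymbol\epsilon,\qquad \boldsymbol\mu=X_1\boldsymbol\beta_1+X_2\boldsymbol\beta_2+X_3\boldsymbol\beta_3\in\mathbb R^n.\tag{1}$$

The sub-model $X_1\in\mathbb R^{n\times p}$ is compared with $X:=[X_1,X_2]\in\mathbb R^{n\times(p+q)}$. The block $X_3$ completes $X$ to a correct super-model and may be absent. Let $P_X$ be the projection onto the column space of $X$. The relative error of the sub-model is $D:=\|(P_X-P_{X_1})\boldsymbol\mu\|/\|P_X\boldsymbol\mu\|$. The sub-model is validated at a threshold $t\in(0,1)$ by rejecting

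$$H_t:\ \|(P_X-P_{X_1})\boldsymbol\mu\|\ge t\,\|P_X\boldsymbol\mu\|.$$

Put $r_1:=\|P_{X_1}\mathbf Y\|$, $r_2:=\|(P_X-P_{X_1})\mathbf Y\|$ and $r:=\|P_X\mathbf Y\|$. Let $\hat\sigma^2$ be the residual mean square in (1), with $\nu$ degrees of freedom, and let $\tau_\alpha$ be the upper $\alpha$-quantile of Student's $t_\nu$-distribution. The rule of Min et al. (2010) rejects $H_t$ if

$$\hat D_{\alpha,n}:=\frac{(r_2^2+\tau_\alpha^2\hat\sigma^2)^{1/2}+\tau_\alpha\hat\sigma}{r}<t.\tag{2}$$

Here we have replaced their normal quantile by $\tau_\alpha$. When $X_3$ is present, the statistic in (2) is their $\tilde D_{\alpha,n}$.

Their limit theorem concerns the numerator of (2) for fixed $p$ and $q$, while the denominator is plugged in. Noise inflates the numerator, which is safe, but it also inflates the denominator, which is not. In this paper we ask for which $p$, $q$ and $t$ the stated level is guaranteed for every $\boldsymbol\mu$, and what can be done otherwise.

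For normal errors and $t\le1/\sqrt2$, the guarantee holds at all levels $\alpha\le1/2$ exactly when

$$(q-1)(1-t^2)\ge(p-1)t^2.\tag{3}$$

The boundary of $H_t$ is a cone over a product of two spheres, and (3) prescribes the sign of its mean curvature. Equality gives the minimal cones studied by Lawson (1972).

It is known that mean curvature determines the leading error term of tests based on a signed distance (Efron, 1985; Efron and Tibshirani, 1998). This explains why (3) is necessary. The new point is that (3) is sufficient at every signal strength, including near the vertex, where the curvature is unbounded and expansions do not apply.

The classical exact result for ratios is that of Fieller (1954), described geometrically by von Luxburg and Franz (2009). It concerns two linear functions of the mean, whereas $D$ is a ratio of two norms. Andrews and Mikusheva (2016) obtain finite-sample tests of curved hypotheses by enlarging the critical value according to a bound on the curvature. Kline et al. (2020) give asymptotic intervals for quadratic functionals under much weaker assumptions on the errors.

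Finite-sample bounds also follow from exponential inequalities (Laurent and Massart, 2000; Rohde and Dümbgen, 2013; see Moshksar, 2024, for refinements). In the normal limit, however, exponential bounds replace the upper normal quantile $z_\alpha$ by $\sqrt{2\log(1/\alpha)}$, that is, 1.645 by 2.448 at $\alpha=0.05$. They also involve a variance that depends on the unknown mean. The bounds derived here keep $z_\alpha$ and permit an estimated variance.

Section 2.1 gives the criterion for (2) and for a more powerful test. Section 2.2 derives confidence bounds for general quadratic functionals. Section 3 uses them to test $H_t$ in all dimensions. Section 4 contains examples and Section 5 a discussion. Proofs are collected in the appendix.

## 2. Finite-sample tests and bounds

### 2.1. Testing without a correction

**Assumption 1.** The matrix $Z:=[X_1,X_2,X_3]$ and its partition are non-random. It has full column rank, $p,q\ge1$, and $\nu=n-\operatorname{rank}Z\ge1$. Further $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I_n)$ with $\sigma>0$ unknown.

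Besides (2), consider the test that rejects $H_t$ if

$$\delta:=t\,r_1-\sqrt{1-t^2}\;r_2>\tau_\alpha\hat\sigma.\tag{4}$$

This is Fieller's statistic with norms in place of scalars. When $\delta$ is positive, it is the Euclidean distance from $P_X\mathbf Y$ to the hypothesis. Let $m_{p,q}$ be the median of the $\mathrm{Beta}(q/2,p/2)$ distribution, and consider the condition

$$t^2\le m_{p,q}.\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold, $0<t<1$ and $0<\alpha\le1/2$. Test (4) rejects whenever test (2) does.*

*(i) If (3) and (5) hold, both tests have level $\alpha$, and the size of (4) is exactly $\alpha$. If $t^2\le1/2$, then (3) implies (5).*

*(ii) If (3) fails, test (4) exceeds its level for every $\alpha$. If (3) or (5) fails, both tests exceed their level for $\alpha=1/2$.*

*(iii) Fix $t$ and $\alpha$. Along any sequence of models with $D=t$ and*

$$\frac{t^2p-(1-t^2)q}{(p+q+\|P_X\boldsymbol\mu\|^2/\sigma^2)^{1/2}}\to\infty,$$

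*both tests reject with probability tending to one.*

**Remark 1.**

(i) Each test is therefore valid at all levels $\alpha\le1/2$ if and only if (3) and (5) hold. Neither condition involves $n$. At one fixed small $\alpha$, test (2) has some additional room, which Theorem 3 quantifies.

(ii) Test (4) rejects exactly when $t$ exceeds

$$\bar D:=\sin\Big(\min\Big\{\frac\pi2,\ \arcsin\frac{r_2}r+\arcsin\min\Big(1,\frac{\tau_\alpha\hat\sigma}r\Big)\Big\}\Big).$$

(iii) If $q$ is fixed and $\|P_X\boldsymbol\mu\|^2/\sigma^2=O(n)$, the breakdown in part (iii) occurs as soon as $p/\sqrt n\to\infty$.

### 2.2. Confidence bounds for quadratic functionals

Hypothesis $H_t$ states that $\boldsymbol\mu'A_t\boldsymbol\mu\ge0$ for the indefinite matrix

$$A_t:=(1-t^2)(P_X-P_{X_1})-t^2P_{X_1}.$$

We therefore study $\theta:=\boldsymbol\mu'A\boldsymbol\mu$ for an arbitrary symmetric $A\neq0$. Write $\|A\|$ for its operator norm and $\lambda_+$ for the positive part of its largest eigenvalue. The first step is a dimension-free comparison of mean and median.

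**Lemma 1.** *Let $\mathbf Y\sim N(\boldsymbol\mu,\sigma^2I_n)$. Suppose that $f:\mathbb R^n\to\mathbb R$ has polynomial growth and that $f(x)-\Lambda\|x\|^2$ is concave for some $\Lambda\ge0$. Then*

$$P\big(f(\mathbf Y)\ge Ef(\mathbf Y)-\Lambda\sigma^2\big)\ge1/2.$$

The case $\Lambda=0$ is due to Kwapień (1994). Applying his result directly to $f(x)-\Lambda\|x-\boldsymbol\mu\|^2$ gives $n\Lambda\sigma^2$ in place of $\Lambda\sigma^2$.

For $\rho\ge0$ define

$$U_1(\rho,\sigma):=\max_{\|h\|\le\rho}(\mathbf Y+h)'A(\mathbf Y+h)+\sigma^2(\lambda_+-\operatorname{tr}A),$$

$$U_2(\rho,\sigma):=\mathbf Y'A\mathbf Y-\sigma^2\operatorname{tr}A+\rho V+(4\rho^2+5\sigma^2)\|A\|,$$

where

$$V:=\Big[4\big(\|A\mathbf Y\|^2-\sigma^2\operatorname{tr}A^2\big)_++2\sigma^2\operatorname{tr}A^2+8\sigma^2\|A\|^2\Big]^{1/2}.$$

The quantity $\sigma V$ estimates the standard deviation of $\mathbf Y'A\mathbf Y$.

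**Theorem 2.** *Let $\mathbf Y\sim N(\boldsymbol\mu,\sigma^2I_n)$. For all $\boldsymbol\mu\in\mathbb R^n$ and $\rho\ge0$,*

$$P\big(\theta>U_j(\rho,\sigma)\big)\le\Phi(-\rho/\sigma),\qquad j=1,2.$$

*If $\lambda_+>0$, there is no $\rho$ for which the constant $\lambda_+-\operatorname{tr}A$ in $U_1$ can be lowered.*

**Remark 2.**

(i) With $\rho=z_\alpha\sigma$, the bound $U_2$ is a Wald bound plus a term that depends on $A$ only through $\|A\|$.

(ii) Replacing $A$ by $-A$ gives lower bounds. A difference of two projections compares two non-nested sub-models.

## 3. Model validation in arbitrary dimensions

Fix $0<\gamma<\alpha\le1/2$. Put $\bar\sigma^2:=\nu\hat\sigma^2/\chi^2_{\nu,\gamma}$, where $\chi^2_{\nu,\gamma}$ is the lower $\gamma$-quantile of $\chi^2_\nu$. Then $P(\bar\sigma<\sigma)=\gamma$. As in Berger and Boos (1994), this probability is charged to the level.

### 3.1. Validation based on $U_1$

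Define

$$k:=\Big(\frac{t^2p}{1-t^2}-(q-1)\Big)_+.$$

The first correction adds the noise of $k$ further discarded covariates to $r_2^2$. It rejects $H_t$ if

$$t\,r_1-\sqrt{(1-t^2)(r_2^2+k\bar\sigma^2)}>\tau_{\alpha-\gamma}\hat\sigma.\tag{6}$$

**Theorem 3.** *Let Assumption 1 hold and $0<t<1$.*

*(i) Test (6) has level $\alpha$.*

*(ii) For $\alpha<1/2$, the size of test (2) is at most $\alpha+P(\chi^2_\nu<\nu k/\tau_\alpha^2)$.*

### 3.2. Validation based on $U_2$

Put $\omega:=\operatorname{tr}A_t/\nu$ and $B:=A_t-\omega(I_n-P_Z)$. Then $\operatorname{tr}B=0$, and

$$\mathbf Y'B\mathbf Y=(1-t^2)(r_2^2-q\hat\sigma^2)-t^2(r_1^2-p\hat\sigma^2)$$

is unbiased for $\theta=\boldsymbol\mu'A_t\boldsymbol\mu$. Apart from zeros, $B$ has the eigenvalues $1-t^2$, $-t^2$ and $-\omega$, with multiplicities $q$, $p$ and $\nu$. Computing $U_2$ with the matrix $B$, we reject $H_t$ if

$$U_2(z_{\alpha-\gamma}\bar\sigma,\ \bar\sigma)<0.\tag{7}$$

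**Theorem 4.** *Let Assumption 1 hold and $0<t<1$.*

*(i) Test (7) has level $\alpha$.*

*(ii) Fix $t$ and $\alpha$, take $\gamma=\alpha/(\nu+1)$, and let $s^2:=\operatorname{Var}(\mathbf Y'B\mathbf Y)$. If $\nu\to\infty$ and $p+q+\|P_X\boldsymbol\mu\|^2/\sigma^2\to\infty$, the rejection probability is $\Phi(-z_\alpha-\theta/s)+o(1)$. In particular it tends to $\alpha$ when $D=t$.*

Part (ii) requires no relation between $p$, $q$ and $\nu$, and no convergence of $X'X/n$.

## 4. Illustrating examples

Table 1 evaluates (3) for thresholds used by Min et al. (2010).

Table 1: Largest $p$ for which tests (2) and (4) are valid at all levels $\alpha\le1/2$.

| $t$ | $q=1$ | $q=2$ | $q=3$ | $q=5$ |
|---|---|---|---|---|
| 0.10 | 1 | 100 | 199 | 397 |
| 0.15 | 1 | 44 | 87 | 174 |
| 0.20 | 1 | 25 | 49 | 97 |
| 0.30 | 1 | 11 | 21 | 41 |

Their college spending example has $n=147$, eight regressors including the intercept, $t=0.3$ and $\alpha=0.05$. For these dimensions, Theorem 1 covers every prespecified sub-model that discards at least two covariates.

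The criterion fails when $q=1$ and $p\ge2$, as in the single steps of their $\tilde D_{\alpha,n}$-method. In the example, however, $k/\tau_\alpha^2<0.26$ and $\nu=139$. Theorem 3(ii) and the Chernoff bound $P(\chi^2_\nu<\nu x)\le(xe^{1-x})^{\nu/2}$ for $x<1$ show that the size of (2) is below $0.05+10^{-18}$.

The picture changes when many covariates are retained. Take $p=1000$, $q=1$, $D=t=0.3$, $\alpha=0.05$, $\sigma=1$, $\|P_X\boldsymbol\mu\|^2=1000$ and $\nu$ large. Test (2) rejects when $r_2^2-t^2r^2<-2t\tau_\alpha\hat\sigma r$. The right-hand side is close to $-44$. The left-hand side has mean $-89.1$ and standard deviation $18.6$. A normal approximation puts the error probability near 0.99, whereas tests (6) and (7) keep their level.

## 5. Conclusions and discussion

Under normal errors, whether the maximal relative error is valid at all levels is decided by $p$, $q$ and $t$ alone. When (3) and (5) hold, the more powerful test (4) can replace (2). Tests (6) and (7) are available in all cases. Test (6) is intended for moderate dimensions. Test (7) is intended for large ones, since its constants 4 and 5 are not optimized and make it conservative for small models with a weak signal.

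Two restrictions should be stressed. First, the finite-sample statements use normality, which the asymptotic theory of Min et al. (2010) does not need. Second, the sub-model is prespecified. A decreasing sequence of sub-models fixed in advance can be tested against the full model until the first non-rejection, because an error requires rejecting the first true hypothesis. We make no claim for an order of deletion chosen from the same data.

## Appendix A. Proofs

By scaling we take $\sigma=1$. Write $a:=t^2$, $b:=1-t^2$ and $c_0:=b(q-1)-a(p-1)$, so that (3) reads $c_0\ge0$. Let $\varphi$ be the standard normal density. We use three known facts about $\mathbf Y\sim N(\boldsymbol\mu,I)$.

* **Isoperimetry** (Borell, 1975). If $S$ is closed and $P(\mathbf Y\in S)\ge1/2$, then $P(\operatorname{dist}(\mathbf Y,S)>\rho)\le\Phi(-\rho)$ for $\rho\ge0$.
* **Kwapień (1994).** If $f$ is concave and integrable, the median of $f(\mathbf Y)$ is at least its mean.
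* **Gaussian Poincaré inequality.** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(\mathbf Y)\le L^2$.

Under Assumption 1, $\hat\sigma$ is independent of $P_X\mathbf Y$, and $E\Phi(-\tau_\alpha\hat\sigma)=\alpha$.

### A.1. Proof of Theorem 1

The first lemma is a version of the curvature expansion of Efron (1985).

**Lemma 2.** *Let $Q(x):=x'Ax$, $c\in\mathbb R$, $Av\ne0$ and $w:=Av/\|Av\|$. Let $\rho\ge0$ be constant, or let $\rho=\tau_\alpha\hat\sigma$ under Assumption 1 with $A=P_XAP_X$. For $\boldsymbol\mu=\ell v$ and $\ell\to\infty$,*

$$P\Big(\max_{\|h\|\le\rho}Q(\mathbf Y+h)+c<Q(\boldsymbol\mu)\Big)=E\Phi(-\rho)-E\varphi(\rho)\,\frac{c+\operatorname{tr}A-w'Aw}{2\ell\|Av\|}+o(\ell^{-1}).$$

*Proof.* Put $g:=2\ell\|Av\|$ and write $\boldsymbol\epsilon=\xi w+\zeta$ with $\zeta\perp w$. The variables $\xi$, $Q(\zeta)$ and $\rho$ are independent, and $EQ(\zeta)=\operatorname{tr}A-w'Aw$. We work on the event $\|\boldsymbol\epsilon\|+\rho\le\log\ell$, whose complement has probability $o(\ell^{-1})$. We have

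$$Q(\mathbf Y+h)-Q(\boldsymbol\mu)=g(\xi+w'h)+Q(\boldsymbol\epsilon+h).$$

For $\|h\|\le\rho$ and $d:=\rho-w'h\ge0$ we have $\|h-\rho w\|^2\le2\rho d$. The value at $h$ therefore exceeds the value at $\rho w$ by at most

$$-gd+2\|A\|(\|\boldsymbol\epsilon\|+\rho)\sqrt{2\rho d}\le\frac{2\|A\|^2\log^3\ell}{g}.$$

Also $Q(\boldsymbol\epsilon+\rho w)=Q(\zeta)+O(|\xi+\rho|\log\ell)$. Hence the event in the lemma takes the form

$$\xi<-\rho-\frac{c+Q(\zeta)}g+O(\ell^{-2}\log^3\ell),$$

with a non-random bound on the remainder. Integrating over $\xi$ and expanding $\Phi$ to first order gives the claim. □

For $A=A_t$, let $v$ be a unit vector in the column space of $X$ with $\|P_{X_1}v\|^2=b$. Then $Q(v)=0$, $\|Av\|=\sqrt{ab}$ and $w'Aw=b-a$, so that $\operatorname{tr}A-w'Aw=c_0$. For $c=0$ the event in Lemma 2 is $\{\delta>\rho\}$. Thus

$$P(\delta>\tau_\alpha\hat\sigma)=\alpha-E\varphi(\tau_\alpha\hat\sigma)\frac{c_0}{2\ell\sqrt{ab}}+o(\ell^{-1}).\tag{A.1}$$

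Let $F(\ell):=P(\delta>0)$ for $\boldsymbol\mu=\ell v$. By (A.1) with $\alpha=1/2$, $F(\ell)\to1/2$ as $\ell\to\infty$. At $\ell=0$ the ratio $r_2^2/r^2$ is $\mathrm{Beta}(q/2,p/2)$ distributed, so (5) is equivalent to $F(0)\le1/2$.

**Lemma 3.** *Let $c_0\ge0$. If $a\le b$, then $F\le1/2$ on $[0,\infty)$. If $a>b$, then $F\le\max\{F(0),1/2\}$.*

*Proof.* **Step 1: the derivative of $F$.** Let $M_d(x):=Ee^{xu_1}$ with $u$ uniform on the unit sphere of $\mathbb R^d$, and let $L_d:=M_d'/M_d$. The norm of a $N(me_1,I_d)$ vector has density

$$f_d(x;m)=C_d\,x^{d-1}e^{-(x^2+m^2)/2}M_d(mx).$$

By the divergence theorem, the derivative of its distribution function with respect to $m$ is $-f_d(x;m)L_d(mx)$. The independent variables $r_1$ and $r_2$ have parameters $m=\ell\sqrt b$ and $m=\ell\sqrt a$. Differentiating $P(\sqrt b\,r_2<\sqrt a\,r_1)$ in both parameters gives

$$F'(\ell)=\sqrt{ab}\int_0^\infty f_p(x\sqrt b;\ell\sqrt b)\,f_q(x\sqrt a;\ell\sqrt a)\,\Gamma(\ell x)\,dx,$$

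where $\Gamma(\kappa):=L_p(b\kappa)-L_q(a\kappa)$. After the substitution $\kappa=\ell x$, we see that $F'(\ell)$ has the sign of

$$\int_0^\infty e^{-\kappa^2/(2\ell^2)}\,\kappa^{p+q-2}M_p(b\kappa)M_q(a\kappa)\,\Gamma(\kappa)\,d\kappa.\tag{A.2}$$

**Step 2: properties of $L_d$.** The derivative $L_d'$ is a variance, so $L_d'>0$ and $L_d>0$ on $(0,\infty)$. The equation $M_d''+(d-1)M_d'/x=M_d$ gives

$$\mathcal E_d(x):=\frac{xL_d'}{L_d}=\frac{x(1-L_d^2)}{L_d}-(d-1).\tag{A.3}$$

Near zero, $L_d(x)=x/d+O(x^3)$ and $\mathcal E_d(x)=1-2x^2/(d(d+2))+O(x^4)$. Differentiating (A.3) yields

$$x\mathcal E_d'=(\mathcal E_d+d-1)(1-\mathcal E_d)-2xL_d\mathcal E_d.$$

At a positive zero of $\mathcal E_d'$ this implies $x\mathcal E_d''=-2(xL_d)'\mathcal E_d<0$. Since $\mathcal E_d'$ starts out negative, it can have no first zero. Hence $\mathcal E_d$ is positive and strictly decreasing.

**Step 3: the sign of $\Gamma$.** Put $N(\kappa):=c_0+(b-a)\mathcal E_p(b\kappa)$. Suppose that $\Gamma(\kappa)=0$ for some $\kappa>0$, and let $y$ be the common value of $L_p(b\kappa)$ and $L_q(a\kappa)$. By (A.3),

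$$b\big(\mathcal E_q(a\kappa)+q-1\big)=a\big(\mathcal E_p(b\kappa)+p-1\big).$$

Therefore

$$b\kappa\,\Gamma'(\kappa)=by\big(\mathcal E_p(b\kappa)-\mathcal E_q(a\kappa)\big)=yN(\kappa).$$

Also $pq\,\Gamma'(0)=bq-ap=N(0)$. So at every zero of $\Gamma$ in $[0,\infty)$, the derivative $\Gamma'$ has the sign of $N$.

Let $a\le b$. If $a=b$ and $c_0=0$, then $p=q$ and $\Gamma\equiv0$. Otherwise $N>0$ everywhere, so $\Gamma$ starts out positive and cannot return to zero. In both cases $F$ is nondecreasing with limit $1/2$.

Let $a>b$, so that $N$ is strictly increasing. Suppose that $\Gamma(\kappa_1)>0>\Gamma(\kappa_2)$ with $\kappa_1<\kappa_2$. At the first zero after $\kappa_1$ we have $N\le0$, and hence $N<0$ on $[0,\kappa_1]$. Then $\Gamma$ starts out negative and cannot return to zero on $(0,\kappa_1]$, a contradiction.

Thus there is a $\kappa_0\in[0,\infty]$ with $\Gamma\le0$ below $\kappa_0$ and $\Gamma\ge0$ above it. If $\kappa_0$ is $0$ or $\infty$, then $F$ is monotone. Otherwise multiply (A.2) by $e^{\kappa_0^2/(2\ell^2)}$. The resulting integrand is nondecreasing in $\ell$ for every $\kappa$. So $F'$ can change sign only from negative to positive, and $F$ is bounded by the larger of its two end values. □

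*Proof of Theorem 1.* Write $\rho:=\tau_\alpha\hat\sigma$. For $x_1,x_2\ge0$ and $x:=(x_1^2+x_2^2)^{1/2}$ with $x_2<tx$, we have

$$\sqrt a\,x_1-\sqrt b\,x_2\ge tx-x_2.$$

Indeed, with $t=\sin\vartheta$ and $x_2=x\sin\psi$, this is the inequality $\sin(\vartheta-\psi)\ge\sin\vartheta-\sin\psi$ for $0\le\psi<\vartheta<\pi/2$. Take $x_1=r_1$ and $x_2=(r_2^2+\rho^2)^{1/2}$, so that $x\ge r$. Then (2) implies

$$\sqrt a\,r_1-\sqrt{b(r_2^2+\rho^2)}>\rho,\tag{A.4}$$

and (A.4) implies (4).

(i) The variable $r_2$ is stochastically increasing in $\|(P_X-P_{X_1})\boldsymbol\mu\|$. Hence under $H_t$ we have $P(\delta>0)\le\sup_\ell F(\ell)\le1/2$, by Lemma 3. Since $\delta$ is 1-Lipschitz in $\mathbf Y$, isoperimetry gives $P(\delta>z)\le\Phi(-z)$ for $z\ge0$. Conditioning on $\hat\sigma$ proves the level, and (A.1) shows that the size is $\alpha$. For $a\le b$, Lemma 3 gives $F(0)\le1/2$ from (3) alone, and this is (5).

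(ii) If $c_0<0$, then (A.1) exceeds $\alpha$ for large $\ell$. For $\alpha=1/2$ both tests reject exactly when $\delta>0$. If (5) fails, then $F(\ell)>1/2$ for small $\ell$.

(iii) Test (2) rejects when $\mathbf Y'A_t\mathbf Y+2t\rho r<0$. Put $T:=p+q+\|P_X\boldsymbol\mu\|^2$. The first term has mean $-(ap-bq)$ and variance at most $4T$. The second is $O_P(\sqrt T)$. Chebyshev's inequality completes the proof. □

### A.2. Proofs of Lemma 1 and Theorem 2

Call the law of $m+\xi e$, with $\xi\sim N(0,1)$ and $\|e\|\le1$, a *needle*. The reduction of Gaussian measures to components of low rank is an idea from stochastic localization (Eldan, 2013; Klartag, 2018; Eldan et al., 2022). We give a direct proof of the form needed here.

**Lemma 4.** *Let $C\subset\mathbb R^n$ be closed, let $G$ be continuous with polynomial growth, and let $\beta\in(0,1)$. Suppose that $EG\ge0$ for every needle with $P(C)>\beta$. Then $EG\ge0$ for every law $N(\boldsymbol\mu,I_n)$ with $P(C)>\beta$.*

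*Proof.* Suppose that $N(\boldsymbol\mu,I_n)$ has $u_0:=P(C)>\beta$ and $EG<0$. Adding to $G$ a small positive multiple of a high power of $\|x\|$ preserves this and the hypothesis. So we may assume $G\ge-M$ with $M>0$.

For $m\in\mathbb R^n$ and $0\le\Sigma\le I_n$, let $u$ and $v$ denote $P(C)$ and $EG$ under $N(m,\Sigma)$. Define

$$J(m,\Sigma):=v+\Psi(u)+\eta\big(\|m\|^2+2\operatorname{tr}\Sigma\big),\qquad \Psi(u):=M\min\Big\{1,\frac{(u_0-u)_+}{u_0-\beta}\Big\},$$

with $\eta>0$ so small that $J(\boldsymbol\mu,I_n)<0$.

The function $v$ is continuous, and $u$ is upper semicontinuous because $C$ is closed. Since $\Psi$ is continuous and nonincreasing, $J$ is lower semicontinuous. It is also coercive, so it attains a negative minimum at some $(m,\Sigma)$. On a needle $J\ge0$, because either $u>\beta$ and $v\ge0$, or $\Psi(u)=M$. Hence $\operatorname{rank}\Sigma\ge2$.

For a unit vector $e$ in the range of $\Sigma$ and small $|h|$, consider the laws $N(m+he,\Sigma-h^2ee')$. They are admissible and have nondegenerate densities on one common affine space. Thus $u(h)$ and $v(h)$ are smooth in $h$.

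Their characteristic functions at $y$ equal that of $N(m,\Sigma)$ times $\exp(ih\,e'y+h^2(e'y)^2/2)$. This factor has no term of order $h^2$, and therefore $u''(0)=v''(0)=0$. Moreover $u'(0)$ is linear in $e$, so the rank condition lets us choose $e$ with $u'(0)=0$. Since $\Psi$ is Lipschitz,

$$\tfrac12\big(J(h)+J(-h)\big)-J(0)=\eta(h^2-2h^2)+O(|h|^3).$$

This is negative for small $h\neq0$, contradicting minimality. □

*Proof of Lemma 1.* Fix $c\in\mathbb R$ and take $C=\{f\le c\}$, $G=c+\Lambda-f$ and $\beta=1/2$. Consider a needle with $P(C)>1/2$. The function $f(m+\xi e)-\Lambda\xi^2$ is concave in $\xi$, and it is at most $c$ with probability above $1/2$. By Kwapień's theorem its mean is at most $c$, which says that $EG\ge0$.

Lemma 4 now shows that $P(f(\mathbf Y)\le c)\le1/2$ for every $c<Ef(\mathbf Y)-\Lambda$. Letting $c$ increase to this value proves the claim. □

**Lemma 5.** *Let $z\ge0$, and let $C_1\subset\mathbb R$ be closed with standard normal measure greater than $\Phi(-z)$. There is a random variable $\zeta$ with values in $C_1$ such that $|E\zeta|\le z$ and $E\zeta^2\le z^2+2\log2$.*

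*Proof.* If $C_1$ meets $[-z,z]$, take $\zeta$ constant. Otherwise $C_1$ has points on both sides of this interval. Let $y$ and $-w$ be the nearest ones, where by symmetry we may assume $z<y\le w$. The law on $\{y,-w\}$ with mean $z$ has second moment $z^2+(y-z)(w+z)$.

Put $u:=(y^2-z^2)/2$ and $v:=(w^2-z^2)/2$. Since Mills' ratio is decreasing,

$$\Phi(-z)<\Phi(-y)+\Phi(-w)\le\Phi(-z)(e^{-u}+e^{-v}).$$

Hence $(e^u-1)(e^v-1)<1$. The Cauchy–Schwarz inequality for the power series gives $(e^{\sqrt{uv}}-1)^2\le(e^u-1)(e^v-1)$, so $\sqrt{uv}<\log2$.

Finally, $(y-z)(w+z)\le(y+z)(w-z)$, and the product of these two numbers is $4uv$. Thus $(y-z)(w+z)<2\log2$. □

*Proof of Theorem 2.* Lemma 1 with $f(x)=x'Ax$ and $\Lambda=\lambda_+$ shows that

$$S:=\{x:\ x'Ax\ge\theta+\operatorname{tr}A-\lambda_+\}$$

has probability at least $1/2$. The event $\theta>U_1$ equals $\{\operatorname{dist}(\mathbf Y,S)>\rho\}$, so isoperimetry proves the claim for $j=1$. For sharpness, apply Lemma 2 with $v$ an eigenvector for $\lambda_+$. Any $c<\lambda_+-\operatorname{tr}A$ gives a probability above $\Phi(-\rho)$ for large $\ell$.

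For $j=2$ put $z:=\rho$, $\Lambda:=\|A\|$ and $f(x):=x'Ax-\operatorname{tr}A-\theta$. Then $Ef(\mathbf Y)=0$ and

$$s^2:=Ef(\mathbf Y)^2=4\|A\boldsymbol\mu\|^2+2\operatorname{tr}A^2.$$

Regard $V$ as a function of the observation $x$. Its derivative with respect to $\|Ax\|$ is zero where $\|Ax\|^2<\operatorname{tr}A^2$, and elsewhere it is $4\|Ax\|/V\le\sqrt8$. So $V$ is $\sqrt8\Lambda$-Lipschitz and $\operatorname{Var}V(\mathbf Y)\le8\Lambda^2$. Since $EV(\mathbf Y)^2\ge s^2+8\Lambda^2$, we obtain

$$EV(\mathbf Y)\ge s.\tag{A.5}$$

Let $C:=\{f+zV+(4z^2+5)\Lambda\le0\}$, and consider a needle with $P(C)>\Phi(-z)$. On it, $f(m+\xi e)=f_0+g\xi+\lambda\xi^2$ with $|\lambda|\le\Lambda$. Take $\zeta$ from Lemma 5, independent of $\xi$, with $m+\zeta e\in C$. Then

$$Ef(m+\xi e)-Ef(m+\zeta e)\le z|g|+\Lambda|1-E\zeta^2|\le z|g|+\Lambda(z^2+1).$$

Further, $E(\xi-\zeta)^2\le1+z^2+2\log2$, and so

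$$z\,EV(m+\xi e)-z\,EV(m+\zeta e)\le\sqrt8\,\Lambda z\,(1+z^2+2\log2)^{1/2}\le\Lambda(3z^2+3.5).$$

Adding these bounds and using the definition of $C$ gives, on the needle,

$$E(f+zV)\le z|g|-\Lambda/2.$$

Also $|g|\le(Ef^2)^{1/2}\le Ef^2/(2s)+s/2$ on the needle. Hence

$$G:=\frac z{2s}f^2+\frac{zs}2-f-zV-\frac\Lambda2$$

has nonnegative mean on every such needle. By (A.5), however, $EG(\mathbf Y)\le-\Lambda/2<0$. Lemma 4 therefore forces $P(\mathbf Y\in C)\le\Phi(-z)$. The event $\theta>U_2$ is contained in $\{\mathbf Y\in C\}$. □

### A.3. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For $A=A_t$ we have $\lambda_+-\operatorname{tr}A=ap-b(q-1)\le bk$. The statistic

$$\delta_k:=\sqrt a\,r_1-\sqrt{b(r_2^2+k)}$$

is 1-Lipschitz in $\mathbf Y$, and it is positive exactly when $\mathbf Y'A_t\mathbf Y+bk<0$. Hence $\delta_k>\rho$ implies $U_1(\rho,1)<0$. Under $H_t$ we have $\theta\ge0$, so Theorem 2 and conditioning on $\hat\sigma$ give

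$$P(\delta_k>\tau_\beta\hat\sigma)\le\beta,\qquad0<\beta\le1/2.$$

For (i), on the event $\bar\sigma\ge1$ a rejection by (6) implies $\delta_k>\tau_{\alpha-\gamma}\hat\sigma$. For (ii), on the event $\tau_\alpha^2\hat\sigma^2\ge k$ a rejection by (2) implies $\delta_k>\tau_\alpha\hat\sigma$, by (A.4). Adding the probabilities of the complementary events proves both claims. □

*Proof of Theorem 4.* (i) Write $V(\varsigma)$ for $V$ computed with $B$ and with $\varsigma$ in place of $\sigma$. The function

$$x\mapsto4x(\|B\mathbf Y\|^2-x\operatorname{tr}B^2)_++2x^2\operatorname{tr}B^2$$

is nondecreasing on $[0,\infty)$, so $\varsigma V(\varsigma)$ is nondecreasing in $\varsigma$. Since $\operatorname{tr}B=0$, the same holds for $U_2(z\varsigma,\varsigma)$ when $z\ge0$. On the event $\bar\sigma\ge1$, a false rejection therefore implies $U_2(z_{\alpha-\gamma},1)<0\le\boldsymbol\mu'B\boldsymbol\mu$. By Theorem 2 the error probability is at most $(\alpha-\gamma)+\gamma$.

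(ii) We have $\|B\|\le\max\{1,|\omega|\}$ and

$$s^2\ge2\min\{a,b\}^2\big(p+q+\|P_X\boldsymbol\mu\|^2\big)+2\nu\omega^2.$$

Thus $\|B\|/s\to0$. For $j\ge3$, the $j$th cumulant of $\mathbf Y'B\mathbf Y$ is

$$2^{j-1}(j-1)!\,\big(\operatorname{tr}B^j+j\boldsymbol\mu'B^j\boldsymbol\mu\big)=O(\|B\|^{j-2}s^2).$$

Hence $(\mathbf Y'B\mathbf Y-\theta)/s$ converges in law to $N(0,1)$.

The Chernoff bound for $\chi^2_\nu$ gives $\chi^2_{\nu,\gamma}/\nu\to1$, so $\bar\sigma\to1$ in probability. Moreover $\operatorname{Var}\|B\mathbf Y\|^2\le\|B\|^2s^2=o(s^4)$, and therefore $V(\bar\sigma)/s\to1$ in probability. It follows that

$$\frac{U_2(z_{\alpha-\gamma}\bar\sigma,\bar\sigma)}s=\frac{\mathbf Y'B\mathbf Y-\theta}s+\frac\theta s+z_\alpha+o_P(1).$$

The claim follows because convergence to a continuous distribution function is uniform. □

## References

[1] Andrews, I., Mikusheva, A., 2016. A geometric approach to nonlinear econometric models. Econometrica 84, 1249–1264.

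[2] Berger, R.L., Boos, D.D., 1994. P values maximized over a confidence set for the nuisance parameter. J. Amer. Statist. Assoc. 89, 1012–1016.

[3] Borell, C., 1975. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 207–216.

[4] Dette, H., Munk, A., 1998. Validation of linear regression models. Ann. Statist. 26, 778–800.

[5] Efron, B., 1985. Bootstrap confidence intervals for a class of parametric problems. Biometrika 72, 45–58.

[6] Efron, B., Tibshirani, R., 1998. The problem of regions. Ann. Statist. 26, 1687–1718.

[7] Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532–569.

[8] Eldan, R., Koehler, F., Zeitouni, O., 2022. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields 182, 1035–1051.

[9] Fieller, E.C., 1954. Some problems in interval estimation. J. R. Statist. Soc. B 16, 175–185.

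[10] Klartag, B., 2018. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. J. Geom. Anal. 28, 2008–2027.

[11] Kline, P., Saggio, R., Sølvsten, M., 2020. Leave-out estimation of variance components. Econometrica 88, 1859–1898.

[12] Kwapień, S., 1994. A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9. Birkhäuser, Boston, 271–272.

[13] Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302–1338.

[14] Lawson, H.B., 1972. The equivariant Plateau problem and interior regularity. Trans. Amer. Math. Soc. 173, 231–249.

[15] Min, A., Holzmann, H., Czado, C., 2010. Model selection strategies for identifying most relevant covariates in homoscedastic linear models. Comput. Statist. Data Anal. 54, 3194–3211.

[16] Moshksar, K., 2024. Refining concentration bounds for Gaussian quadratic chaos with applications. arXiv:2412.03774.

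[17] Rohde, A., Dümbgen, L., 2013. Statistical inference for the optimal approximating model. Probab. Theory Related Fields 155, 839–865.

[18] von Luxburg, U., Franz, V.H., 2009. A geometric approach to confidence sets for ratios: Fieller's theorem, generalizations, and bootstrap. Statist. Sinica 19, 1095–1117.
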